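# Learning to Control the Return Distribution: Minimax Rates for Variance Related Risk Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk criteria such as the Sharpe ratio, or the expected return under a variance constraint, are neither monotone nor concave in the distribution of the return. Learning algorithms for them usually guarantee only a local optimum. We show that these criteria can be learned globally, in polynomial time, and at the minimax rate. This follows from a theorem about the whole return distribution. Consider any episodic Markov decision process with $N$ state-action pairs, with cycles allowed. In each of $K$ episodes, a learner can pick a distribution from an optimistic confidence set and play a policy that nearly realizes it. The expected sum of the squared errors is $\tilde O(N)$, with only logarithmic dependence on the episode length. Under a variance budget $b$, the regret and the total constraint violation are then both $\tilde O(\sqrt{bNK}+N)$, which is optimal for all $K\ge N$.

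## 1. Introduction

Most of the theory of Reinforcement Learning (RL) in Markov Decision Processes (MDPs) concerns the expected return $J$. A decision maker who manages a portfolio or a plant also cares about the spread of the return, and often measures it by the variance $V$. Tamar, Di Castro & Mannor (2012) studied four criteria for episodic tasks:

(a) maximize $J$ subject to $V\le b$;

(b) minimize $V$ subject to $J\ge c$;

(c) maximize the Sharpe ratio $J/\sqrt V$;

(d) maximize $J-c\sqrt V$, where $c\geq 0$.

Ordinary dynamic programming does not apply to such problems (Sobel, 1982). With a known model, exact mean-variance optimization is NP-hard, although additive approximation is possible (Mannor & Tsitsiklis, 2011). For an unknown model, Tamar et al. gave policy gradient algorithms with local guarantees, and actor-critic methods followed (Prashanth & Ghavamzadeh, 2013). These works do not say how much experience a *global* optimum requires.

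Regret bounds are known for mean-variance bandits (Sani et al., 2012). In MDPs they are known for exponential utility (Fei et al., 2020), spectral risk measures (Bastani et al., 2022) and optimized certainty equivalents (Wang et al., 2025). For conditional value at risk, Wang et al. (2023) found the optimal leading term under a density assumption, which Chen (2026) removed. Closest to our work in generality, Chen et al. (2024) obtain $\sqrt K$ regret for criteria that are Lipschitz in the distribution function, with factors polynomial in the horizon and in the dimension of the model class. For the mean alone, Zhang et al. (2021) proved the bound $\tilde O(\sqrt{NK}+|X|N)$, where $X$ is the state set. Zhang et al. (2024) removed the second term when every time step has its own transition kernel.

We treat the return distribution itself as the object to control. Let $d$ be the largest difference between the square roots of the probabilities that two distributions give to a half-line. In episode $k$ our algorithm offers a set of distributions that, with high probability, contains that of an optimal policy. An arbitrary rule picks a target $\hat\nu_k$ from this set. The algorithm then plays a policy whose true return distribution $\nu_k$ satisfies

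$$\mathbb E\sum_{k=1}^K d(\hat\nu_k,\nu_k)^2=\tilde O(N).$$

This is Theorem 4.4. It gives regret $\tilde O(\sqrt{NK})$, with no lower order term, for every criterion that is Lipschitz in $d$. No monotonicity or convexity is needed. For (a)–(d) we obtain polynomial time algorithms and matching lower bounds. Tamar et al. suggested that a variance constraint might speed up learning, and the rate $\sqrt{bNK}+N$ gives this a precise form.

The algorithm imitates policies planned on random subsamples, and inserts each new observation into the subsampled data *during* the episode. It uses several earlier ideas:

- bagging (Breiman, 1996) and its stability (Soloff et al., 2024);
- exchanging a test point with a training point, as in conformal prediction (Vovk et al., 2005);
- conditioning an optimal trajectory on the current state (Tarbouriech et al., 2023);
- an optimistic absorbing state (Brafman & Tennenholtz, 2002), with a bonus inversely proportional to the count (Lee & Oh, 2025);
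- the total variance argument (Azar et al., 2013);
- a union bound over update schedules (Zhang et al., 2024).

## 2. Framework and Background

This section sets up the learning problem and describes the obstacles to solving it.

### 2.1. Definitions and Framework

The MDP has a finite state set $X$ and a finite action set $U$, and $N=|X||U|$. Playing a pair $z=(x,u)$ produces an *outcome* $y=(r,x')$, consisting of a reward and a next state. Its law $P_z$ is unknown and is the same at every step. An episode starts at $x^*$ and ends on the first return to $x^*$, or after $H$ steps if that comes sooner. The *return* $B$ is the sum of its rewards.

**Assumption 2.1.** All partial sums of rewards in an episode lie in $\mathbb B=\{0,1/M,\dots,1\}$.

Individual rewards may be negative. Both $H$ and $M$ enter the regret bounds only through logarithms.

Policies may be randomized and history dependent. An *augmented state* $\xi=(h,x,w)$ records the step, the state and the reward accumulated so far. The initial one is $\xi_0$. We write $\xi\oplus y$ for the augmented state that follows outcome $y$, or for the return if $y$ ends the episode. We clip $w$ to $[0,1]$, so that $\oplus$ is always defined. An *augmented pair* $g=(\xi,u)$ lies *over* $z=(x,u)$.

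We also use models in which each step may *stop* the episode. The final value is then a symbol $\dagger$, ordered below $0$. For a model $\mathcal M$, let $\mathcal R(\mathcal M)$ be the set of laws of the final value under all policies.

We use the following fact (Mannor & Tsitsiklis, 2011). The probabilities with which a policy visits the augmented pairs are reproduced by a randomized policy that depends only on $\xi$, and these vectors form the polytope given by the flow equations. Hence $\mathcal R(\mathcal M)$ is a polytope with a linear programming description of size polynomial in $N,H,M$.

Let $\mathcal I$ be the family of half-lines $\{\cdot\ge t\}$ and $\{\cdot\le t\}$ in $\{\dagger\}\cup\mathbb B$. Define the metric

$$d(\nu,\nu')=\max_{I\in\mathcal I}\left|\sqrt{\nu(I)}-\sqrt{\nu'(I)}\right|.$$

Since $\{\dagger\}\in\mathcal I$,

$$\nu'(\dagger)\le 2\nu(\dagger)+2d(\nu,\nu')^2.\tag{1}$$

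The learner plays $K$ episodes. We put

$$\Gamma=2NHMK,\quad \ell=\lceil C_0\log\Gamma\rceil,\quad G=\ell^3,\quad \Lambda=\ell^5,\quad R=\ell^{10}.$$

There are at most $\Gamma$ augmented pairs. Constants in $O(\cdot)$ are absolute and independent of $C_0$, which is a large absolute constant chosen last. Thus $\ell$ exceeds any given constant, and $2^\ell$ exceeds any given polynomial in $\Gamma$ and $\ell$. The notation $\tilde O$ hides powers of $\ell$.

As usual, we take the $i$-th play of $z$ to reveal the $i$-th entry of a *table* of independent draws from $P_z$.

### 2.2. The Challenges of Learning a Return Distribution

The first difficulty is that we cannot average over episodes. Two policies with constant returns $0$ and $1$ both have zero variance, while their even mixture has the largest possible variance. We also do not let constraint violations in different episodes cancel.

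The second difficulty is overfitting. Suppose that a pair leads uniformly to many states and that few of them have been sampled. A planner may behave well only at the sampled states. Excluding this by uniform convergence costs a factor $|X|$. In a layered MDP, later layers are independent of the samples of the current one. With cycles there is no such independence.

## 3. Inequalities for Return Distributions and Sampled Models

We begin with a piecewise linear substitute for $d^2$. A *test* is a function $a1_I$ with $I\in\mathcal I$ and $a\in\{0\}\cup\{\pm2^{-j}:3\le j\le\ell\}$. Define

$$\Delta(\nu,\nu')=\max_{a,I}\left[a\big(\nu(I)-\nu'(I)\big)-a^2\big(\nu(I)+\nu'(I)\big)\right].$$

This function is symmetric and jointly convex.

**Lemma 3.1.** *We have $2\Delta\le d^2\le18\Delta+128\cdot4^{-\ell}$.*

*Proof.* Fix $I$ and put $p=\nu(I)$, $p'=\nu'(I)$. We may assume $s=p+p'>0$. Let $t=(p-p')/s$. Then

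$$(\sqrt p-\sqrt{p'})^2\le st^2\le2(\sqrt p-\sqrt{p'})^2.$$

The bracket in the definition of $\Delta$ equals $sa(t-a)\le st^2/4$. If $|t|\ge8\cdot2^{-\ell}$, some admissible $a$ lies between $t/16$ and $t/8$, and it gives at least $st^2/18$. Otherwise $st^2\le128\cdot4^{-\ell}$. □

Suppose now that each pair $z$ has a *block* of $n_z$ outcomes. Cut it into $m_z=\lfloor n_z/G\rfloor$ *groups* of $G$ consecutive entries, ignoring the remainder. Set $p_z=\min\{1,\Lambda/m_z\}$, with $p_z=1$ if $m_z=0$.

A *selection* $\mathbf s$ takes one entry from each group. In the model $\mathcal M(\mathbf s)$, playing $z$ stops the episode with probability $p_z$, and otherwise yields a uniformly chosen selected entry of $z$. The model $\mathcal M_{\rm all}$ is defined in the same way from all grouped entries.

**Proposition 3.2.** *Fix the blocks and let $\mathbf s$ be a uniformly random selection. With probability at least $1-e^{-\ell}$, for every $\mu$ in either of $\mathcal R(\mathcal M_{\rm all})$ and $\mathcal R(\mathcal M(\mathbf s))$, there is a $\mu'$ in the other with*

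$$d(\mu,\mu')^2=O\big(\mu(\dagger)/\ell+1/K\big).$$

*Proof.* We use chaining over mixtures of tests. For a probability vector $q$ on the tests, let

$$\phi=\sum q_{a,I}\,a1_I,\qquad \gamma=\sum q_{a,I}\,|a|1_I,\qquad v=\sum q_{a,I}\,a^21_I .$$

Then $|\phi|\le\gamma\le1/8$ and $\gamma^2\le v$.

*Rounding.* Sort the terms of $\phi$ by sign and by the direction of $I$. This gives $\phi=f_1+f_2-f_3-f_4$, where the $f_i$ are nonnegative, monotone, and sum to $\gamma$. For $0\le j\le\ell$, round $f_1,f_2$ down and $f_3,f_4$ up to the grid $\{0\}\cup\{4^{-\ell}(1+2^{-j})^i:i\ge0\}$. The resulting function $\phi_j$ satisfies

$$0\le\phi-\phi_j\le2^{-j}\bar\gamma,\qquad \bar\gamma=\gamma+2^{2-\ell}\le1/4.$$

Each rounded function is monotone, with values in a fixed set of size $O(2^j\ell)$. So, as $q$ varies, there are $\exp(O(2^j\ell^2))$ possibilities for $\phi_j$.

Let $\Psi$ and $\Psi_j$ be the optimal value functions in $\mathcal M_{\rm all}$ for maximizing the terminal payoffs $\phi$ and $\phi_j$. Let $\Psi_{-1}=0$, and put

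$$A_j=\Psi-\Psi_j\quad(j\ge-1),\qquad D_j=\Psi_j-\Psi_{j-1}=A_{j-1}-A_j\quad(j\ge0).$$

Then $|A_j|\le2^{-j}/4$ and $|D_j|\le2^{-j}/2$. Also $A_j\ge0$ for $j\ge0$, and $|A_j|\le2^{-j}\bar\gamma$ at final values.

*One step.* Let $Q$ and $\hat Q$ denote one-step expectations from an augmented pair $g=(\xi,u)$ over $z$, in $\mathcal M_{\rm all}$ and $\mathcal M(\mathbf s)$ respectively. They coincide if $p_z=1$, so suppose $p_z<1$.

Put $\lambda=1/(24(\ell+2))$. Let $t(y)$ be $\pm\lambda2^jD_j(\xi\oplus y)$, centered over the grouped entries of $z$, so that $|t|\le\lambda$. The selected entries $y_i$ are independent, and $e^{t-t^2}\le1+t$. Therefore

$$\mathbb E\exp\sum_i\big(t(y_i)-t(y_i)^2\big)\le\prod_i\big(1+\mathbb Et(y_i)\big)\le1.$$

Apply Markov's inequality and a union bound over $g$, $j$, the sign and the rounded functions. With probability at least $1-e^{-\ell}$, the mean $\bar t$ and variance $\mathrm{var}(t)$ over the selected entries always satisfy

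$$|\bar t|\le\mathrm{var}(t)+\bar t^{\,2}+O(2^j\ell^2/m_z).$$

Use $\bar t^{\,2}\le|\bar t|/2$ and multiply by $(1-p_z)/(\lambda2^j)$. This gives

$$|(\hat Q-Q)D_j|\le2\lambda2^j\,\mathrm{Var}_{\hat Q}(D_j)+O(\ell^3/\Lambda)\,p_z.$$

We have $A_j=A_\ell+\sum_{i>j}D_i$ and $\mathrm{Var}(D_i)\le2\mathrm{Var}(A_{i-1})+2\mathrm{Var}(A_i)$. Hence, for all $j\ge-1$,

$$|(\hat Q-Q)A_j|\le\mathrm{err}(g):=12\lambda\sum_{i=-1}^{\ell}2^i\,\mathrm{Var}_{\hat Q}(A_i)+O(p_z/\ell)+2^{-\ell}.\tag{2}$$

Let $\mathrm{gap}(g)=\Psi(\xi)-Q\Psi\ge0$. Since $\Psi_j(\xi)\ge Q\Psi_j$, we have $A_j(\xi)-QA_j\le\mathrm{gap}(g)$, with equality for $j=-1$. Together with $A_j\ge0$ for $j\ge0$, this gives, for every $j\ge-1$,

$$A_j(\xi)^2-(\hat QA_j)^2\le2^{-j}\big(\mathrm{gap}(g)+\mathrm{err}(g)\big).$$

*One episode.* Run any policy in $\mathcal M(\mathbf s)$ and let $\hat\mu$ be its law. Let $\mathrm{Gap}$ and $\mathrm{Err}$ be the expected sums of gap and err along the episode. Telescoping $A_j^2$ yields

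$$\mathbb E\sum_{\text{steps}}\mathrm{Var}_{\hat Q}(A_j)\le4^{-j}\,\mathbb E_{\hat\mu}\bar\gamma^2+2^{-j}(\mathrm{Gap}+\mathrm{Err}).$$

Substitute this into (2). Since $12\lambda(\ell+2)=1/2$ and $96\lambda\bar\gamma^2\le v+O(1/K)$, we obtain

$$\mathrm{Err}\le\mathrm{Gap}+\eta(\hat\mu),\qquad \eta(\hat\mu)=\mathbb E_{\hat\mu}v+C\big(\hat\mu(\dagger)/\ell+1/K\big),$$

with $C$ absolute. Telescoping $\Psi$ yields $|\mathbb E_{\hat\mu}\phi-\Psi(\xi_0)+\mathrm{Gap}|\le\mathrm{Err}$. So every policy satisfies $\mathbb E_{\hat\mu}\phi\le\Psi(\xi_0)+\eta(\hat\mu)$. A policy that is greedy for $\Psi$ has $\mathrm{Gap}=0$, and satisfies $\Psi(\xi_0)\le\mathbb E_{\hat\mu}\phi+\eta(\hat\mu)$.

*Duality.* It follows that, for $\mu$ in either set and for every $q$, some $\mu'$ in the other set satisfies

$$\mathbb E_\mu\phi-\mathbb E_{\mu'}\phi\le\eta(\mu)+\eta(\mu').$$

Both sides are affine in $q$ and in $\mu'$ separately. By the minimax theorem, one $\mu'$ serves all $q$. Thus $\Delta(\mu,\mu')=O\big((\mu(\dagger)+\mu'(\dagger))/\ell+1/K\big)$. Lemma 3.1 and (1) complete the proof. □

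The next lemma shows that withholding one entry per group rarely increases an average over selections by much.

**Lemma 3.3.** *In each of finitely many groups, independently draw a uniform ordered triple of distinct positions. Let $\theta$ collect the third positions, and let $\psi\ge0$ be a function of the first two. Then*

$$\big\|\mathbb E[\psi\mid\theta]\big\|_\ell\le\|\psi\|_{1+1/\ell}.$$

*Proof.* Since $\ell\ge1+1/\ell$, such a bound passes to products, one coordinate at a time, by Minkowski's integral inequality. So consider one group and normalize $\mathbb E\psi=1$.

Let $u_i$ be the mean of $\psi$ given that $i$ is one of the first two positions. The $u_i$ average to $1$ and lie in $[0,G/2]$. We have $\mathbb E[\psi\mid\theta=i]=1-x_i$, where $x_i=2(u_i-1)/(G-2)\ge-1/\ell$. Hence $(1-x_i)^\ell\le1-\ell x_i+\ell^2x_i^2$, and

$$\log\big\|\mathbb E[\psi\mid\theta]\big\|_\ell\le\ell\operatorname{avg}_ix_i^2\le O(\ell/G)\operatorname{avg}_i(\sqrt{u_i}-1)^2.$$

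Squared Hellinger distance is at most relative entropy. So the last average is at most $\operatorname{avg}_iu_i\log u_i\le\mathbb E[\psi\log\psi]$. On the other hand, Jensen's inequality gives $\log\|\psi\|_{1+1/\ell}\ge\mathbb E[\psi\log\psi]/(\ell+1)$. The claim follows because $G=\ell^3$. □

## 4. A Simulation Based Algorithm

This section describes the algorithm, establishes three of its properties, and combines them in the main theorem.

### 4.1. The algorithm

For a selection $\mathbf s^0$, define the polytope

$$\mathcal C(\mathbf s^0)=\{(\nu,\mu):\ \nu\text{ a law on }\mathbb B,\ \ \mu\in\mathcal R(\mathcal M(\mathbf s^0)),\ \ \Delta(\nu,\mu)\le\mu(\dagger)\}.$$

It is nonempty: take any $\mu$ and obtain $\nu$ by moving the mass at $\dagger$ to $0$. A *target rule* is any fixed function that maps $k$ and this polytope to one of its points.

Each pair keeps a block, a buffer and a count of marks. All start empty. Episode $k$ proceeds as follows.

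1. **Target.** Draw a uniform selection $\mathbf s^0$. Apply the target rule to obtain $(\hat\nu_k,\mu_k)\in\mathcal C(\mathbf s^0)$.

2. **Pool.** Put the other $G-1$ entries of each group in uniformly random order. The last is *held out*. Copy the rest into $G-2$ *slots*. The contents of all slots form the *pool* $\omega$.

   A *ghost* from a pool is a simulated episode, generated as follows. Choose one slot uniformly in each group, obtaining a selection $\mathbf s$. Find a policy for $\mathcal M(\mathbf s)$ whose law minimizes $\Delta(\mu_k,\cdot)$, with fixed tie breaking. Simulate this policy in $\mathcal M(\mathbf s)$.

3. **Mark.** Draw one ghost. If it is stopped while playing $z$, give $z$ a mark.

4. **Play.** At the current augmented state $\xi$, draw independent ghosts from the current pool until one visits $\xi$, and play the action it took there. After $\Gamma K$ failures, play a default action. When the played pair $z$ yields $y$, append $y$ to the buffer of $z$. Also write $y$ into a uniformly chosen slot of $z$, if $z$ has any.

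5. **Update.** At the end of the episode, discard the pool. If a pair has $R$ marks, or its buffer has at least $\max\{1,2n_z\}$ entries, replace its block by its buffer. Then clear its buffer and marks.

Given the past and Step 1, Steps 2 and 4 define a randomized, history dependent policy. We write $\mathbb E_k$ for expectation under this conditioning, and consider three conditional laws:

- $\nu_k$, the law of the return of this policy in the true MDP;
- $\tilde\mu_k$, its law if each play of $z$ is additionally stopped with probability $p_z$;
- $\bar\mu_k$, the law of the final value of the ghost in Step 3.

Each ghost requires one linear program. Apart from the target rule, the running time is therefore polynomial in $N,H,M,K$.

### 4.2. Optimism

**Lemma 4.1.** *Let $\nu^*$ be the return law of a fixed policy. With probability at least $1-1/K$, in every episode there is a $\mu$ with $(\nu^*,\mu)\in\mathcal C(\mathbf s^0)$.*

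*Proof.* Take a policy $\pi^*$ with law $\nu^*$ that depends only on $\xi$. For a test $\phi=a1_I$, let $\Phi(\xi)=\log\mathbb E^{\pi^*}[e^{\phi(B)}\mid\xi]\in[-\frac18,\frac18]$.

Every block is an interval among the first $KH$ entries of a table. For a fixed interval and episode, the selected entries $y_1,\dots,y_m$ are independent draws from $P_z$. By Markov's inequality,

$$\operatorname{avg}_i\Phi(\xi\oplus y_i)\le\log\mathbb E_{y\sim P_z}e^{\Phi(\xi\oplus y)}+\ell/m$$

except with probability $e^{-\ell}$. A union bound makes this hold for all intervals, episodes, augmented pairs and tests, with probability at least $1-1/K$.

Set $\Phi(\dagger)=\phi(\dagger)-1$, which is at least $3/4$ below every other value of $\Phi$. When $p_z<1$ we have $\ell/m_z\le3p_z/4$. Jensen's inequality over the action now shows that $\Phi$ is a supermartingale under $\pi^*$ in $\mathcal M(\mathbf s^0)$. If $\mu$ is the law of $\pi^*$ in that model, then

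$$a\mu(I)-\mu(\dagger)\le\Phi(\xi_0)\le(e^a-1)\nu^*(I)\le(a+a^2)\nu^*(I).$$

This holds for all tests, so $\Delta(\nu^*,\mu)\le\mu(\dagger)$. □

### 4.3. Imitating the ghosts

Fix an episode and its Step 1. For an arbitrary pool $\omega$, let $F_\xi$ and $F_g$ be the probabilities that a ghost visits $\xi$ and $g$. The probability that it is stopped at $z$ is $\rho_z=p_z\sum_{g\text{ over }z}F_g$.

For a test $\phi$, let $W(\omega,\xi)$ be the expectation of $e^{\phi(\text{final value})}$ when Step 4 is run from $(\omega,\xi)$ in the true MDP, with stopping probabilities $p_z$. Define $W(\omega,g)$ in the same way with the first action prescribed.

Let $g=(\xi,u)$ lie over a pair $z$ with $p_z<1$, and let $j$ be a slot of $z$. Write $\omega^{j\leftarrow y}$ for the pool with $y$ placed in slot $j$, and define

$$W_j=\mathbb E_{y\sim P_z}W(\omega^{j\leftarrow y},\xi\oplus y),\qquad T_j(y)=\log\frac{W(\omega^{j\leftarrow y},\xi\oplus y)}{W_j}.$$

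Let $F_j^+$ be the probability that a ghost visits $g$, given that it selects slot $j$. Let $F_j^-$ be the same probability given that it does not. **Neither $F_j^-$ nor the function $T_j$ depends on the content of slot $j$.**

Put $\chi(t)=2\log\frac{1+e^t}2=t+2\log\cosh\frac t2$. Since $|T_j|\le1/4$ and $\mathbb E_{y\sim P_z}e^{T_j(y)}=1$,

$$\chi(T_j)\ge T_j+T_j^2/5,\qquad \mathbb E_{y\sim P_z}e^{\chi(T_j(y))/2}=1.\tag{3}$$

Let $y_i$ be the held-out entry of the $i$-th group of $z$. Define

$$Z_z=\max_{\phi,\,g}\left[\sum_{i=1}^{m_z}\ \operatorname*{avg}_{j\text{ in group }i}\frac{F_j^-}{F_g}\cdot\frac{\chi(T_j(y_i))}2\right]_+.$$

The maximum is over tests and over $g$ lying over $z$ with $F_g>0$. If there is no such $g$, or if $p_z=1$, set $Z_z=0$.

The weights $F_j^-/F_g$ average to $1$ in each group, so $Z_z\le\Gamma$. Moreover, *if* the held-out entries are independent draws from $P_z$, independent of $\mathbf s^0$ and $\omega$, then (3) and convexity give

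$$\mathbb E\,[e^{Z_z}\mid\mathbf s^0,\omega]\le1+\Gamma\cdot\#\{\text{tests}\}\le e^\ell.\tag{4}$$

The next proposition assumes nothing about how the blocks were generated.

**Proposition 4.2.** *In every episode,*

$$\Delta(\bar\mu_k,\tilde\mu_k)\le\frac{25\ell}\Lambda\,\bar\mu_k(\dagger)+\frac2\Lambda\,\mathbb E_k\sum_z\rho_zZ_z+O(1/K).$$

*Proof.* Fix a test $\phi=a1_I$ and a pool $\omega$. We follow $\log W(\omega,\cdot)$ along a ghost from $\omega$.

*Actions.* At $\xi$, Step 4 plays $u$ with probability $F_{(\xi,u)}/F_\xi$ unless all its attempts fail. By concavity of the logarithm,

$$\sum_uF_{(\xi,u)}\log W(\omega,(\xi,u))\le F_\xi\log W(\omega,\xi)+F_\xi(1-F_\xi)^{\Gamma K}.\tag{5}$$

The last terms sum over $\xi$ to at most $1/K$.

*Transitions.* Fix $g$ with $F=F_g>0$, and write $p=p_z$, $m=m_z$. If $p=1$, both processes stop and there is no error, so let $p<1$. Write $\omega_j$ for the content of slot $j$. All averages below are over the slots of $z$. The ghost's transition out of $g$ contributes

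$$\mathrm{Out}(g)=pF\phi(\dagger)+(1-p)\operatorname{avg}_jF_j^+\big(\log W_j+T_j(\omega_j)\big).$$

For the real process,

$$W(\omega,g)=pe^{\phi(\dagger)}+(1-p)\operatorname{avg}_jW_j.$$

Given that the ghost visits $g$, its selection has density at most $1/F$ relative to the uniform product law. Relative entropy with respect to a product law is superadditive over the groups. Therefore

$$\kappa:=\operatorname{avg}_jF_j^+\log\frac{F_j^+}F\le\frac Fm\log\frac1F\le\frac{\ell F+e^{-\ell}}m.\tag{6}$$

The variational formula for relative entropy gives

$$\operatorname{avg}_jF_j^+\log W_j\le F\log\operatorname{avg}_jW_j+\kappa.$$

Next, $F-F_j^-=(F_j^+-F)/(G-3)$ and $F_j^+\le(G-2)F$. These imply $|\sqrt F-\sqrt{F_j^-}|\le|\sqrt{F_j^+}-\sqrt F|$. So $\delta_j=\sqrt{F_j^+}-\sqrt{F_j^-}$ satisfies

$$\operatorname{avg}_j\delta_j^2\le4\operatorname{avg}_j\big(\sqrt{F_j^+}-\sqrt F\big)^2\le4\kappa.$$

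By (3) and the inequality $2st\le s^2/5+5t^2$,

$$F_j^+T_j=F_j^-T_j+2\sqrt{F_j^-}\,T_j\delta_j+T_j\delta_j^2\le F_j^-\chi(T_j)+6\delta_j^2.$$

Combining these bounds with concavity of the logarithm, we obtain

$$\mathrm{Out}(g)\le F\log W(\omega,g)+25\kappa+(1-p)\operatorname{avg}_jF_j^-\chi(T_j(\omega_j)).\tag{7}$$

This also holds when $F=0$, as all its terms then vanish.

*Exchange.* Now average over Step 2. Swapping the content of slot $j$ with the held-out entry $y_i$ of its group preserves the law of the random order. It changes neither $F_j^-$ nor the function $T_j$. So we may replace $\omega_j$ by $y_i$ in the expectation of the last term of (7). That expectation is then at most $(2p/\Lambda)\,\mathbb E_k[F_gZ_z]$.

Sum (5) and (7) over all $\xi$ and $g$, and use (6). The intermediate values telescope, leaving

$$a\bar\mu_k(I)\le\mathbb E_k\log W(\omega,\xi_0)+\frac{25\ell}\Lambda\bar\mu_k(\dagger)+\frac2\Lambda\mathbb E_k\sum_z\rho_zZ_z+O(1/K).$$

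Finally, $\mathbb E_k\log W(\omega,\xi_0)\le\log\mathbb E_{\tilde\mu_k}e^\phi\le(a+a^2)\tilde\mu_k(I)$. Maximizing over the tests proves the claim. □

### 4.4. Adaptively collected data

We cannot apply (4) directly, because the blocks in use depend on the data. Let $L$ be the total number of blocks in a run, including the $N$ initial ones.

**Lemma 4.3.** *With $\rho_z$ and $Z_z$ evaluated in episode $k$,*

$$\mathbb E\sum_{k=1}^K\sum_z\rho_zZ_z=O(R\ell\,\mathbb EL).$$

*Proof.* Steps 1 and 2 put each group in a uniformly random order, independently of the past. Take one auxiliary family of random orders, independent of the run, with one order for each group of each possible block. The expectation is unchanged if we compute $\rho_z$ and $Z_z$ from this same family in *all* episodes.

Let $\theta$ record the positions that this family holds out. Let $\mathbb E'$ average over the orders of the other positions. For a block $\beta$ of a pair $z$, define

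$$w_\beta=\mathbb E'\sum_k\rho_z,\qquad Y_\beta=\frac1{w_\beta}\,\mathbb E'\sum_k\rho_zZ_z,$$

where the sums cover the episodes in which $\beta$ is current, and $Y_\beta=0$ if $w_\beta=0$. We must bound $\mathbb E\sum_\beta w_\beta Y_\beta$.

*The variables $Y_\beta$.* A *schedule* lists the episode, the pair and the new block size of each replacement. There are at most $e^{\ell t}$ schedules with $t$ replacements. The definitions above make sense for any schedule, whether or not the run follows it.

For a fixed schedule, the blocks are fixed disjoint intervals of the tables. Condition on $\theta$ and on all entries that are not held out. This fixes the targets, the pools and all $\rho_z$, as functions of the orders averaged by $\mathbb E'$. Each $Y_\beta$ then depends only on the held-out entries of $\beta$. So the $Y_\beta$ are conditionally independent, and (4) and Jensen's inequality bound the conditional mean of each $e^{Y_\beta}$ by $e^\ell$.

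Sum over all schedules with weights $e^{-2\ell t}$. For the schedule that actually occurs, this gives $\mathbb E\exp(\sum_\beta Y_\beta-3\ell L)\le2$. Therefore

$$\mathbb E\sum_\beta Y_\beta\le3\ell\,\mathbb EL+1.\tag{8}$$

*The weights $w_\beta$.* Let $\bar w_\beta$ be the average of $w_\beta$ over $\theta$. It is the sum, over the life of $\beta$, of the probabilities given the past that $\beta$ receives a mark.

For a fixed pair and starting episode, the process

$$\exp\big((1-e^{-1})\cdot\text{sum of these probabilities}-\text{number of marks}\big)$$

is a supermartingale. A block receives at most $R$ marks. By the maximal inequality, all blocks satisfy $\bar w_\beta\le3R$, except with probability $NKe^{-\ell}$.

Fix a run with this property. Let $\psi\in[0,K]$ be the sum, over the life of $\beta$, of the probabilities that the planned policy is stopped at $z$. Regard $\psi$ as a function of the two positions in each group taken by $\mathbf s^0$ and by the ghost's selection. Then $w_\beta=\mathbb E[\psi\mid\theta]$ and $\mathbb E\psi=\bar w_\beta$. Lemma 3.3 gives

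$$\|w_\beta\|_\ell\le(3RK^{1/\ell})^{\ell/(\ell+1)}\le6R.$$

Hence $w_\beta>12R$ with probability at most $2^{-\ell}$.

There are at most $N(K+1)$ blocks, and always $\sum_\beta w_\beta Y_\beta\le K\Gamma$. So the exceptional events contribute $O(1)$. Outside them we use $w_\beta\le12R$ and (8). □

**Theorem 4.4.** *Let Assumption 2.1 hold. For every target rule, the algorithm satisfies*

$$\mathbb E\sum_{k=1}^Kd(\hat\nu_k,\nu_k)^2=O(N\ell^9).$$

*Moreover, for any fixed policy, with probability at least $1-1/K$ its return law is available as a target in every episode.*

*Proof.* The second assertion is Lemma 4.1. For the first, define

$$\mathsf A=\mathbb E\sum_k\bar\mu_k(\dagger),\qquad \mathsf T=\mathbb E\sum_k\tilde\mu_k(\dagger),\qquad \mathsf D=\mathbb E\sum_kd(\bar\mu_k,\tilde\mu_k)^2.$$

The quantity $\mathsf A$ is the expected number of marks, so $\mathsf A\le R\,\mathbb EL$. Proposition 4.2 and Lemmas 3.1 and 4.3 then give $\mathsf D=O(R\ell\,\mathbb EL/\Lambda)=O(\ell^6\,\mathbb EL)$.

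Let $z_1,z_2,\dots$ be the pairs played in episode $k$. Then $\tilde\mu_k(\dagger)\le\mathbb E_k\min\{1,\sum_hp_{z_h}\}$. At most $L$ episodes end with a replacement. In the other episodes, a pair is played at most $2n_z$ times during the life of a block, and $n_zp_z\le2G\Lambda$. Hence $\mathsf T=O(G\Lambda\,\mathbb EL)=O(\ell^8\,\mathbb EL)$. By (1),

$$\mathsf A\le2\mathsf T+2\mathsf D=O(\ell^8\,\mathbb EL).$$

Let $L'$ be the number of blocks replaced after receiving $R$ marks. Then $\mathbb EL'\le\mathsf A/R=O(\mathbb EL/\ell^2)$. Every other replacement produces a nonempty block of at least twice the previous size, and sizes are at most $KH$. So $L\le\ell(N+L')$, which yields $\mathbb EL\le2N\ell$. Therefore

$$\mathsf A+\mathsf T+\mathsf D=O(N\ell^9).\tag{9}$$

It remains to compare the target with the ghost. Given the past, both $\mathbf s^0$ and the selection $\mathbf s$ in Step 3 are uniform. Except with probability $2e^{-\ell}$, Proposition 3.2 applies to both. We then pass from $\mathcal M(\mathbf s^0)$ to $\mathcal M_{\rm all}$ and on to $\mathcal M(\mathbf s)$, using (1) in between. This shows that the minimum of $\Delta(\mu_k,\cdot)$ found by the ghost is $O(\mu_k(\dagger)/\ell+1/K)$.

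Let $\zeta_k$ be the probability of the exceptional event given the past and Step 1, so $\mathbb E\zeta_k\le2e^{-\ell}$. Convexity of $\Delta$ and Lemma 3.1 give

$$d(\mu_k,\bar\mu_k)^2=O\big(\mu_k(\dagger)/\ell+1/K+\zeta_k\big).$$

By (1), $\mu_k(\dagger)=O(\bar\mu_k(\dagger)+1/K+\zeta_k)$. The definition of $\mathcal C$ gives $d(\hat\nu_k,\mu_k)^2=O(\mu_k(\dagger)+1/K)$.

Lastly, the stopped and unstopped episodes agree unless stopping occurs, so $d(\tilde\mu_k,\nu_k)^2\le\tilde\mu_k(\dagger)$. The triangle inequality along $\hat\nu_k,\mu_k,\bar\mu_k,\tilde\mu_k,\nu_k$, together with (9), proves the theorem. □

**Corollary 4.5.** *Let $f$ be any function of the return law with $|f(\nu)-f(\nu')|\le\Omega(d(\nu,\nu'))$, where $\Omega$ is continuous, concave and nondecreasing, and $\Omega(0)=0$. Let $f^*$ be its maximum over all policies. If the target rule maximizes $f$, then*

$$\mathbb E\sum_{k=1}^K\big(f^*-f(\nu_k)\big)\le K\,\Omega\Big(O\big(\sqrt{N\ell^9/K}\big)\Big).$$

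*Proof.* Let $\delta_k=d(\hat\nu_k,\nu_k)$ if the law of a fixed optimal policy is available, and $\delta_k=1$ otherwise. Then $f^*-f(\nu_k)\le\Omega(\delta_k)$ and $\mathbb E\sum_k\delta_k^2=O(N\ell^9)$. Apply the Jensen and Cauchy–Schwarz inequalities. □

Two distribution functions differ by at most $2d$. So the corollary gives regret $\tilde O(\sqrt{NK})$, times the Lipschitz constant, for the whole class of Chen et al. (2024) in finite MDPs. For general $f$ we do not claim that the target can be computed efficiently.

## 5. Variance Related Criteria

We return to problems (a)–(d), writing $\sigma=\sqrt V$.

**Lemma 5.1.** *Let $\nu,\nu'$ be laws on $\mathbb B$ with means $J,J'$, standard deviations $\sigma,\sigma'$, and $d(\nu,\nu')=\delta$. Then*

$$|\sigma-\sigma'|\le\delta,\qquad |J-J'|\le\min\{2\delta,\ 4\delta\sigma\log(e/\sigma)+\delta^2\}.$$

*Proof.* For $t\in[0,1]$,

$$(B-t)^2=\int_0^{1-t}2s\,1\{B\ge t+s\}\,ds+\int_0^t2s\,1\{B\le t-s\}\,ds.$$

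This is a mixture of half-line indicators with total weight at most $1$. By the triangle inequality in $L^2$, the values of $\sqrt{\mathbb E(B-t)^2}$ under the two laws differ by at most $\delta$. Minimizing over $t$ gives the first bound.

For the means, use

$$B-J=\int_0^{1-J}1\{B\ge J+s\}\,ds-\int_0^J1\{B\le J-s\}\,ds.$$

Each half-line here satisfies $|\nu(I)-\nu'(I)|\le\min\{2\delta,\,2\delta\sqrt{\nu(I)}+\delta^2\}$. Chebyshev's inequality gives $\sqrt{\nu(I)}\le\min\{1,\sigma/s\}$, and the integral of this bound over $[0,1]$ is $\sigma\log(e/\sigma)$. □

Let $J_k,V_k,\sigma_k$ refer to the policy played in episode $k$. Let $J^*,V^*,\sigma^*$ refer to a policy that is optimal among all policies. Problems (a) and (b) are assumed feasible, but need not be strictly feasible.

**Theorem 5.2.** *For each of (a)–(d), there is a target rule for which the algorithm runs in time polynomial in $N,H,M,K$ and satisfies the corresponding bound below. In (c), assume that every policy has $V\ge\epsilon>0$.*

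$$\begin{aligned}
\text{(a)}\quad&\mathbb E\sum_k\big[(J^*-J_k)_++(V_k-b)_+\big]=\tilde O\big(\sqrt{bNK}+N\big),\\
\text{(b)}\quad&\mathbb E\sum_k\big[(V_k-V^*)_++(c-J_k)_+\big]=\tilde O\big(\sqrt{V^*NK}+N\big),\\
\text{(c)}\quad&\mathbb E\sum_k\big[J^*/\sigma^*-J_k/\sigma_k\big]=\tilde O\big(\sqrt{NK}/\epsilon\big),\\
\text{(d)}\quad&\mathbb E\sum_k\big[(J^*-c\sigma^*)-(J_k-c\sigma_k)\big]=\tilde O\big((1+c)\sqrt{NK}\big).
\end{aligned}$$

*Proof.* For each $t\in\{0,1/K,\dots,1\}$, solve the linear program that minimizes $\mathbb E_\nu(B-t)^2$ over $(\nu,\mu)\in\mathcal C(\mathbf s^0)$ with $\mathbb E_\nu B\ge t$. Assign to each solution the values $\hat J=J+1/K$ and $\hat\sigma=(\sigma-1/K)_+$. Choose the best solution for the criterion evaluated at $(\hat J,\hat\sigma)$, or any solution if none meets the constraint. A ratio with denominator zero counts as $+\infty$.

Suppose that the optimal law is available in every episode. The opposite event has probability at most $1/K$, and its contribution is within the stated bounds. The solution for $t=\lfloor KJ^*\rfloor/K$ has $\hat J\ge J^*$ and $\hat\sigma\le\sigma^*$. So the chosen pair $(\hat J,\hat\sigma)$ is feasible and at least as good as $(J^*,\sigma^*)$.

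Put $\delta_k=d(\hat\nu_k,\nu_k)+1/K$. Lemma 5.1 gives

$$\sigma_k\le\hat\sigma+\delta_k,\qquad \hat J-J_k\le\min\big\{2\delta_k,\ O(\ell)(\hat\sigma\delta_k+\delta_k^2)+1/K\big\}.$$

In (a) we have $\hat J\ge J^*$ and $\hat\sigma\le\sqrt b$, so the summand is $\tilde O(\sqrt b\,\delta_k+\delta_k^2+1/K)$. In (b) we have $\hat J\ge c$ and $\hat\sigma\le\sigma^*$, and the same bound holds with $V^*$ in place of $b$.

In (c), let $S^*=J^*/\sigma^*\le\epsilon^{-1/2}$. Then $J_k\ge S^*\sigma_k-(2+S^*)\delta_k$, so the summand is at most $3\delta_k/\epsilon$. In (d) it is at most $(2+c)\delta_k$.

By Theorem 4.4, $\mathbb E\sum_k\delta_k^2=\tilde O(N)$ and hence $\mathbb E\sum_k\delta_k=\tilde O(\sqrt{NK})$. □

The standard bandit construction shows that these rates cannot be improved.

**Proposition 5.3.** *Let $|U|\ge2$, $H\ge\log_2(|X|+1)$ and $K\ge N\ge64$. For every algorithm and each of (a)–(d), there is an instance on which the expected sum in Theorem 5.2 is at least an absolute constant times the rate stated there. This holds for every $b$ or $V^*$ in $[0,3/16]$, every $\epsilon\in[N/K,3/16]$, and every $c\ge0$ in (d).*

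*Proof.* Arrange states in a complete binary tree rooted at $x^*$, with deterministic moves, zero rewards and at least $|X|/4$ leaves. Each action at a leaf is an *arm*: it pays $0$ or $1$ and returns to $x^*$. There are $n\ge N/4$ arms.

Let $q\le1/4$, $\delta=\sqrt{N/K}/32$ and $q'=(\sqrt q+\delta)^2<1/3$. In a reference instance, every arm pays $0$ with probability $q'$. Some arm $i$ is played at most $K/n$ times in expectation there.

Consider the event that $i$ is played at most $4K/n$ times, and that at most $K/2$ of the policies choose it with probability above $1/2$. By Markov's inequality, its probability is at least $1-1/4-4/n\ge1/2$.

Now lower the probability that arm $i$ pays $0$ to $q$. The event depends on the table of this arm only through its first $\lfloor4K/n\rfloor$ entries. The two laws of one entry have squared Hellinger distance at most $2\delta^2$. So the probability of the event changes by at most $\sqrt{8K\delta^2/n}<1/4$.

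In the new instance, $\Pr(B=0)$ is therefore at least $q+\delta\sqrt q+\delta^2/2$ in at least $K/8$ episodes in expectation. It always lies in $[q,q']$.

If $\Pr(B=0)=t$, then $J=1-t$ and $V=t(1-t)$. Arm $i$ is thus optimal for all four criteria, with $b=q(1-q)$ in (a) and $c=1-q$ in (b). In each of the episodes above, both $J^*-J_k$ and $V_k-V^*$ are at least $(\delta\sqrt q+\delta^2/2)/3$. This proves (a) and (b). Taking $q=1/4$ proves (d).

For (c), choose $q$ with $q(1-q)=\epsilon$. Then $q\ge\delta^2$, so $q'\le4q$. The Sharpe ratio $\sqrt{(1-t)/t}$ decreases at rate at least $q^{-3/2}/16$ on $[q,q']$. Each of these episodes therefore loses at least $\delta/(16q)$. □

## 6. Conclusion

We have shown that controlling the return distribution of an unknown episodic MDP costs a total squared error of $\tilde O(N)$, although the model has order $|X|N$ transition parameters. For the four variance related criteria, this gives globally optimal learning in polynomial time, at rates that are minimax up to logarithmic factors. There is no conflict with NP-hardness, since the running time is polynomial in the inverse accuracy rather than in its logarithm.

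Several questions remain. First, our bounds hold in expectation, and we have not optimized their logarithmic factors. Second, the algorithm solves many linear programs at every step and is not practical as it stands. It would be useful to attain the same rates with an incremental method such as policy gradient. Lastly, the proof of Proposition 4.2 depends on updating the pool within the episode. We do not know whether a simpler algorithm that plans once per episode can attain the same bound.
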